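# Sharp Iteration Bounds for a Safeguarded PRP Projection Method for Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the modified Polak–Ribière–Polyak (PRP) projection method of Guan and Wang for Lipschitz monotone equations with convex constraints. Its conjugate parameter has the safeguarded denominator $\max\{t\|d\|,\|F\|^2\}$. Let $R$ bound the initial distance to a solution. For relaxation factors in $[1,2)$, the residual reaches $\varepsilon$ within $O(R^2\varepsilon^{-2}(1+\varepsilon/t)^{4/5})$ iterations. If the Lipschitz bound is large enough and $\varepsilon/R$ is small enough, this order is attained in dimension seven, simultaneously in $R$, $\varepsilon$ and $t$. At fixed small $\varepsilon/R$, the exact exponent of $R/t$ drops to $3/5$ without constraints, and to $2/5$ for strongly monotone mappings with a small enough modulus. Finally, replacing $\|d\|$ by $\|d\|^p$ in the safeguard preserves global convergence if and only if $p\ge 1/2$.

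## 1. Introduction

Monotone equations occur in proximal algorithms and in sparse signal recovery. We consider the problem
$$F(x)=0,\qquad x\in S, \tag{1}$$
where $S\subseteq\mathbb R^n$ is closed and convex and $F$ is monotone, that is, $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y\in\mathbb R^n$.

A common approach combines the hyperplane projection of Solodov and Svaiter [2] with a conjugate gradient direction; see, for example, [3, 4]. With $F_k=F(x_k)$ and $y_k=F_{k+1}-F_k$, the direction of Guan and Wang [1] is
$$d_0=-F_0,\qquad d_{k+1}=-F_{k+1}+\beta_{k+1}d_k,\qquad 
\beta_{k+1}=\frac{F_{k+1}^Ty_k}{z_k}-\eta\frac{\|y_k\|^2}{z_k^2}F_{k+1}^Td_k , \tag{2}$$
where $\eta>1/4$ and
$$z_k=\max\{t\|d_k\|^p,\ \|F_k\|^2\} \tag{3}$$
with $t>0$ and $p=1$. The second term of $\beta_{k+1}$ is a correction of Hager–Zhang type [5], adapted to the PRP parameter by Yu et al. [6]; see also [7]. The safeguard (3) comes from Zhang et al. [8].

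Guan and Wang prove $\liminf\|F_k\|=0$ from a bound $\|d_k\|\le C\|F_k\|$, in which $C$ grows like $t^{-2}$. They give no iteration bound. For related projection methods, Yoon et al. [9] obtain $O(\varepsilon^{-2})$ bounds with the residual direction, and Kimiaei et al. [10] obtain complexity bounds under an angle condition. These results do not describe what happens when the angle between $d_k$ and $-F_k$ deteriorates. We know of no earlier sharp bound for (2)–(3).

In this paper, we determine the cost of the safeguard and how far it can be weakened. Let $F$ be $L$-Lipschitz on $\mathbb R^n$, let $R$ bound the initial distance to a solution, and put $N(\varepsilon)=\min\{k:\|F_k\|\le\varepsilon\}$. For $p=1$ and relaxation factor $\theta\in[1,2)$, we prove the following bounds on $N(\varepsilon)$, up to constants.

| Class | Upper bound | Worst-case lower bound |
|---|---|---|
| Monotone, convex $S$ | $(R/\varepsilon)^2(1+\varepsilon/t)^{4/5}$ | the same |
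| Monotone, $S=\mathbb R^n$ | $(R/\varepsilon)^3(1+\varepsilon/t)^{3/5}$ | $(R/t)^{3/5}$ |
| Strongly monotone | $1+\log(LR/\varepsilon)+(R/t)^{2/5}$ | $(R/t)^{2/5}$ |

The lower bounds require $L$ to be large enough, and $\varepsilon/R$ and the strong monotonicity modulus to be small enough, in terms of the parameters other than $t$. The first row is sharp in $R,\varepsilon,t$ together. The other two are sharp when $\varepsilon/R$ is fixed.

The exponents have a common origin. The correction term can hold the cosine $c$ between $d_k$ and $-F_k$ at order $(t/\|F_k\|)^{1/5}$. One iteration then makes progress of order $c^4$, $c^3$ or $c^2$ in the three classes.

Stalling along nearly orthogonal directions was described by Powell [11] for the Fletcher–Reeves method, and his counterexample [12] concerns PRP minimization of a nonconvex function. We borrow from Gilbert and Nocedal [13] the idea of controlling the variation of the normalized directions. We also use standard convex interpolation by affine functions; see [14].

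Section 2 states the method and proves the upper bounds. Section 3 constructs the examples that give the lower bounds. Section 4 shows that $p=1/2$ is the threshold for global convergence.

## 2. The Method and Its Upper Bounds

We take $p=1$ unless another value is specified.

**Algorithm 1** ([1]). Choose $x_0\in S$, $\xi,\sigma>0$, $\rho\in(0,1)$ and $\theta\in[1,2]$. For $k=0,1,\dots$, do the following.

1. Stop if $F_k=0$. Otherwise, compute $d_k$ from (2)–(3).
2. Take the largest $t_k\in\{\xi,\xi\rho,\xi\rho^2,\dots\}$ with $-F(x_k+t_kd_k)^Td_k\ge\sigma t_k\|d_k\|^2$. Set $\bar x_k=x_k+t_kd_k$ and $\bar F_k=F(\bar x_k)$.
3. Set $\alpha_k=\theta\,\bar F_k^T(x_k-\bar x_k)/\|\bar F_k\|^2$ and $x_{k+1}=P_S[x_k-\alpha_k\bar F_k]$.

The basic method of [1] has $\theta=1$, and its improved method allows $\theta\in[1,2]$.

**Assumption 1.**

(i) $F$ is monotone and $L$-Lipschitz on $\mathbb R^n$.

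(ii) Problem (1) has a solution $x^*$ with $\|x_0-x^*\|\le R$.

We impose Lipschitz continuity on the whole space because trial points may leave $S$.

In this section, the constants in $\lesssim$ and $\asymp$ depend only on $\xi,\rho,\sigma,\eta,\theta,L$, and on the strong monotonicity modulus when one is assumed. Put
$$f_k=\|F_k\|,\quad D_k=\|d_k\|,\quad u_k=-\frac{d_k}{D_k},\quad g_k=F_k^Tu_k,\quad c_k=\frac{g_k}{f_k},\quad \Delta_k=\frac{D_k}{f_k}.$$
Also put $\ell_k=t_kD_k$, $R_k=\|x_k-x^*\|$, $B_k=\beta_{k+1}D_k$ and $W_k=\|y_k\|D_k/z_k$. Then (2) gives
$$D_{k+1}u_{k+1}=F_{k+1}+B_ku_k,\qquad |B_k-\eta W_k^2F_{k+1}^Tu_k|\le W_kf_{k+1}. \tag{4}$$
In particular,
$$\|u_{k+1}-u_k\|\le 2/\Delta_{k+1}\quad\text{if }B_k\ge0. \tag{5}$$

Lemmas 1–3 use no property of $z_k$ other than $z_k\ge f_k^2$. The first lemma collects standard estimates.

**Lemma 1.** *Under Assumption 1, $c_k\Delta_k\ge c_*:=1-1/(4\eta)$. Moreover,*
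$$g_k\lesssim\ell_k\le g_k/\sigma,\qquad \|\bar F_k\|\asymp f_k,\qquad \alpha_k\asymp c_k^2,\qquad \alpha_k\le\theta/\sigma,$$
$$\|x_{k+1}-x_k\|\le\alpha_k\|\bar F_k\|\le\theta\ell_k,\qquad \|y_k\|\lesssim c_k^2f_k,$$
*and*
$$R_{k+1}^2\le R_k^2-(2/\theta-1)\alpha_k^2\|\bar F_k\|^2-2\alpha_k\bar F_k^T(\bar x_k-x^*). \tag{6}$$

*Proof.* The first claim is clear for $k=0$. With $X=W_k|F_{k+1}^Tu_k|$, (4) gives
$$g_{k+1}D_{k+1}\ge f_{k+1}^2-f_{k+1}X+\eta X^2\ge c_*f_{k+1}^2.$$

The line search and monotonicity give $\sigma\ell_k\le\bar F_k^Tu_k\le g_k$. If $t_k=\xi$, then $\ell_k\ge\xi c_*g_k$. Otherwise, the rejected trial gives $\ell_k\ge\rho g_k/(L+\sigma)$.

Next, $\|\bar F_k-F_k\|\le L\ell_k\le(L/\sigma)\min\{f_k,\|\bar F_k\|\}$, so $\|\bar F_k\|\asymp f_k$. The remaining estimates follow from $\alpha_k=\theta\ell_k\bar F_k^Tu_k/\|\bar F_k\|^2$ and nonexpansiveness of $P_S$. Expanding $\|x_k-\alpha_k\bar F_k-x^*\|^2$ gives (6). □

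By monotonicity, $R_k$ is nonincreasing, and
$$\sum_k c_k^4f_k^2\lesssim R^2\qquad\text{if }\theta<2. \tag{7}$$

**Lemma 2.** *Suppose that Assumption 1 holds, and put $H_k=f_k^3D_k/z_k^2$. Then $H_k\le\Delta_k$ and*
$$\Delta_{k+1}\lesssim(c_k+c_k^5H_k)\Delta_k. \tag{8}$$

*Proof.* The bound $H_k\le\Delta_k$ follows from $z_k\ge f_k^2$.

We claim that $|F_{k+1}^Tu_k|/f_{k+1}\lesssim c_k$. If $\|y_k\|\le f_k/2$, the left side is at most $2(g_k+\|y_k\|)/f_k\lesssim c_k$. Otherwise, $c_k\gtrsim1$ by Lemma 1, and the claim is immediate.

Hence (4) gives $\Delta_{k+1}\lesssim1+W_k+c_kW_k^2$. It remains to use $1\lesssim c_k\Delta_k$, $W_k\lesssim c_k^2\Delta_k$ and $W_k^2\lesssim c_k^4H_k\Delta_k$. □

**Lemma 3.** *Suppose that Assumption 1 holds and $F_0,\dots,F_{N-1}\ne0$. Then, for $q\in\{2,3,4\}$,*
$$N\lesssim1+\sum_{k<N}c_k^q(1+H_k)^{q/5}. \tag{9}$$

*Proof.* For positive $A,A'$, we have $\log(A+A')\le(2A)^q/q+(5/q)(2A')^{q/5}$. Applied to (8), this yields
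$$1+\log(\Delta_{k+1}/\Delta_k)\le C\,c_k^q(1+H_k)^{q/5}.$$
Sum over $k\le N-2$, and use $\Delta_0=1$ and $\Delta_{N-1}\ge c_*$. □

**Theorem 1.** *Suppose that Assumption 1 holds, $p=1$, $t>0$ and $0<\varepsilon<LR$.*

*(i) If $\theta<2$, then $N(\varepsilon)\lesssim(R/\varepsilon)^2(1+\varepsilon/t)^{4/5}$.*

*(ii) If $\theta<2$ and $S=\mathbb R^n$, then also $N(\varepsilon)\lesssim(R/\varepsilon)^3(1+\varepsilon/t)^{3/5}$.*

*(iii) If $\theta\le 2$ and $F$ is $\mu$-strongly monotone, then $N(\varepsilon)\lesssim1+\log(LR/\varepsilon)+(R/t)^{2/5}$.*

*Proof.* Let $N\le N(\varepsilon)$ be finite. All sums below run over indices $k<N$ for which the summand involves only iterations before $N$. Since $z_k^2\ge tD_kf_k^2$, we have $H_k\le f_k/t$.

(i) The function $f\mapsto f^{-2}(1+f/t)^{4/5}$ is decreasing. Combine (7) with (9) for $q=4$.

(ii) We first bound the variation of $u_k$. By (8) and $H_k\le\Delta_k$, either $\Delta_{k+1}\le\Delta_k/2$ or $1/\Delta_k\lesssim c_k^5$. Therefore
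$$\frac1{\Delta_k}\le\frac1{2\Delta_{k+1}}+Cc_k^5,\qquad\text{and so}\qquad \sum\frac1{\Delta_k}\lesssim1+\sum c_k^4.$$
By (5), this controls the steps with $B_k\ge0$.

Suppose that $B_k<0$ and that $c_k$ is below a small constant. Then $F_{k+1}^Tu_k\ge g_k-\|y_k\|>0$, and (4) gives $c_{k+1}\Delta_{k+1}<1$. By (8), $\Delta_{k+2}\lesssim1$, so $c_{k+2}\gtrsim1$. Thus the number of steps with $B_k<0$ is $O(1+\sum c_k^4)$. Consequently,
$$\sum\|u_{k+1}-u_k\|\lesssim1+\sum c_k^4\lesssim(R/\varepsilon)^2.$$

Without constraints, $(x_k-x_{k+1})^Tu_k=\alpha_k\bar F_k^Tu_k\gtrsim c_k^3f_k$. Summation by parts gives
$$\sum c_k^3f_k\lesssim 2R+R\sum\|u_{k+1}-u_k\|\lesssim R^3/\varepsilon^2.$$
Now apply (9) with $q=3$.

(iii) We have $\bar F_k^T(\bar x_k-x^*)\ge\mu\|\bar F_k\|^2/L^2$ and $\mu R_k\le f_k\le LR_k$. By (6), $R_{k+1}^2\le(1-\kappa c_k^2)R_k^2$ for a constant $\kappa>0$. Telescoping $\log R_k$ and $R_k^{2/5}$ gives
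$$\sum c_k^2\lesssim1+\log(LR/\varepsilon),\qquad\sum c_k^2f_k^{2/5}\lesssim R^{2/5}.$$
Apply (9) with $q=2$. □

## 3. Lower Bounds

In this section, we construct problems on which these bounds are attained.

Dividing $F$ by $\sigma$, and adjusting $\xi$ and $t$, leaves the iterates unchanged. We therefore assume $\sigma=1$, so that $\ell_k\le g_k$ and $\alpha_k\le2$. For $\varrho>0$, the substitution
$$(F(x),\,S,\,x_0,\,t)\longmapsto(\varrho F(x/\varrho),\,\varrho S,\,\varrho x_0,\,\varrho^{2-p}t) \tag{10}$$
multiplies $x_k,F_k,d_k$ by $\varrho$. It preserves the Lipschitz constant and the monotonicity modulus.

The method always starts with $d_0=-F_0$. The next lemma shows that one iteration can turn this into a prescribed, very long direction. Let $\mathbf h$ be the last coordinate vector.

**Lemma 4.** *Let $u\perp\mathbf h$ be a unit vector. Suppose that $S$ contains $x_1+\tau u+\tau'\mathbf h$ for all $\tau\ge0$ and $\tau'\in\mathbb R$. Let $0<A_0<A_1$ and $M_1>0$ be given.*

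*For any monotone $1$-Lipschitz mapping $T$ with $\|T(x_1)\|\le2$, let $\Omega$ be the set of points $x$ satisfying*
$$\mathbf h^T(x-x_1)=0,\qquad A_0\le u^T(x_1-x)\le A_1,\qquad \sup_{\|x'-x_1\|\le2/\rho}|T(x')^T(x-x')|\le A_1.$$
*There are $x_0\in S$ with $\|x_0-x_1\|\le2$ and a smooth convex function $\Psi$ with the following properties.*

*(a) $\nabla\Psi$ is $L_1$-Lipschitz and vanishes on $\Omega$.*

*(b) For $F=T+\nabla\Psi$ and $t\le t_0$, Algorithm 1 moves from $x_0$ to $x_1$, and $u_1=u$, $z_1=f_1^2$ and $f_0,f_1,\Delta_1\ge M_1$.*

*The vectors $x_0,F_0,F_1,d_1$ do not depend on $T$. The positive numbers $L_1,t_0,f_0$ depend only on $n,A_0,A_1,M_1$ and the parameters other than $t$.*

*Proof.* For large $K$, put $\beta=5K^2-K+\eta K(5K^2-2K+1)$. In the plane $x_1+\operatorname{span}\{u,\mathbf h\}$, choose orthonormal coordinates $(r_1,r_2)$ centred at $x_1$ in which $u$ is a positive multiple of $(K+\beta,2K)$. Thus $u=(1,0)+O(K^{-2})$. Consider the points
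$$x^{(0)}=(\tfrac\theta2,-\tfrac\theta2),\quad x^{(1)}=(\tfrac\theta2-1,-\tfrac\theta2),\quad x^{(2)}=(\tfrac\theta2-\tfrac1\rho,-\tfrac\theta2),\quad x^{(3)}=(0,0).$$
Let $\varsigma=\min\{A_0/8,(1/\rho-1)/4,1/8\}$, and define affine functions, constant in the directions orthogonal to the plane, by
$$\Psi_0=3\varsigma+r_1+\tfrac{1-\theta}2,\qquad \Psi_1=2\varsigma+\tfrac12(r_1-r_2+1-\theta),$$
$$\Psi_2=\varsigma-r_2-\tfrac\theta2,\qquad \Psi_3=1+K(r_1+2r_2).$$

Direct substitution shows that, at $x^{(i)}$, the function $\Psi_i$ exceeds zero and the other three functions by at least $\varsigma$. A point of $\Omega$ projects to $-\tau u$ with $A_0\le\tau\le A_1$. For large $K$, all four functions are therefore at most $-\varsigma/2$ on $\Omega$.

Put $\Lambda=1/(\xi\rho^j)$ with $j$ large, and set
$$\tilde\Psi_i(x)=\Lambda\Psi_i(x)-T(x^{(i)})^T(x-x^{(i)}).$$
The preceding strict inequalities persist for $\tilde\Psi_i$, with margins at least $\varsigma\Lambda/4$. Let $\Psi$ be a mollification of $\max\{0,\tilde\Psi_0,\dots,\tilde\Psi_3\}$ with radius a small multiple of $\varsigma/K$. Then (a) holds, and $F(x^{(i)})=\Lambda\nabla\Psi_i$.

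Start from $x_0=x^{(0)}$, which lies in $S$ for large $K$. Then $d_0=-\Lambda(1,0)$, and the trial lengths are powers of $\rho$. Length $1/\rho$ is rejected at $x^{(2)}$, and all greater lengths are rejected by monotonicity. Length $1$ is accepted at $x^{(1)}$, since $\Lambda/2\ge1$. The update is $x^{(0)}-\frac\theta2(1,-1)=x_1$.

For small $t$, we have $z_0=\Lambda^2$ and $\beta_1=\beta$. Hence $d_1=-\Lambda(K+\beta,2K)$ and $\Delta_1\sim\sqrt5\,\eta K^2$. Decreasing $t_0$ if necessary gives $z_1=f_1^2$. □

We now define two mappings $T$. Choose positive numbers
$$\delta,\quad\omega,\quad\nu,\quad 1/M,\quad\gamma$$
in this order, each sufficiently small in terms of the fixed parameters and the preceding numbers. Put $\lambda=\delta/32$.

Unless stated otherwise, implied constants may now depend on $\delta$ and $\omega$. They do not depend on $\nu,M,\gamma$ or on the number $Q$ below. The symbol $o(1)$ refers to $\gamma\to0$, uniformly in $k$ and $Q$. Superscripts denote components. Both examples contain a threshold $b^*$, which is initially $-\infty$ and is fixed in Lemma 6.

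**Example 1.** Let $S=\mathbb R^3$, $x=(a,b,h)$ and
$$T(x)=\big(\lambda a,\ 1+\tfrac\lambda2b+\tfrac\lambda2\min\{b-b^*,0\},\ \lambda h\big).$$
Take $x_1=((1+\nu)/\lambda,0,0)$ and $u=(1,-1,0)/\sqrt2$. This mapping is the gradient of a $\lambda/2$-strongly convex function.

**Example 2.** Let $x=(a,b,v,s,\zeta,h)\in\mathbb R^7$, where $\zeta=(\zeta',\zeta'')$, and put $J\zeta=(-\zeta'',\zeta')$. With $\chi(y)=\min\{1,\max\{0,1+\delta y\}\}$, set
$$\phi=\chi((b-b^*)/2),\qquad\psi=\chi(b-b^*+1-2\omega\zeta'').$$
For $Q\ge1$, define
$$T^a=\lambda a,\quad T^b=\frac{\phi+\psi}2,\quad T^v=\frac{\gamma s}Q,\quad T^s=-\frac{\gamma v}Q,\quad T^\zeta=\omega J\zeta-\omega\psi\,(0,1),\quad T^h=0.$$
This is the sum of a skew linear mapping and the gradient of a convex function.

The point $x_1$ has $a=(1+\nu)/\lambda$, $s=Q$, $\zeta=(1,0)$ and $b=v=h=0$. The nonzero components of $u$ are $(u^a,u^b,u^v)=(1,-1,1)/\sqrt3$. We use either $S=\mathbb R^7$ with $Q=1$, or
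$$S=S_0:=\{x:\ v\ge0,\ \|\zeta\|\le1\}.$$

Both mappings are $\delta$-Lipschitz. In Example 2, the term $\psi$ holds $\zeta$ still while the direction becomes long. Afterwards, $\zeta$ rotates, and the pair $(v,s)$ keeps $g_k$ of order $\gamma$.

We treat two cases together. The second is needed in Section 4.

- **Case A:** $p=1$ and $t=(\delta\gamma/2)^5/M$. Put $p'=0$.
- **Case B** (Example 1 only): $0\le p<1/2$, $0\le t\le\min\{t_0,1\}$ and $\gamma=0$. Put $p'=p$.

In both cases, let $r=5/(1-2p')$.

The *model run* is Algorithm 1 applied to $T$ from the pair $(x_1,d_1)$ of Lemma 4, with one exception: $\beta_2$ is computed using $F(x_1)$ in place of $T(x_1)$. Until Theorem 2, symbols such as $F_k,y_k,g_k$ refer to $T$. In particular, $g_1\asymp\nu$. The step estimates of Lemma 1 apply with constants depending only on the parameters of the algorithm.

We have $\|y_k\|\le2\delta g_k\le g_k/4$. Thus, if $B_k>0$ and $f_k\le2$, relations (4)–(5) give
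$$g_{k+1}\ge F_{k+1}^Tu_k\ge\tfrac34g_k,\qquad D_{k+1}\ge B_k,\qquad\|u_{k+1}-u_k\|\le6/D_{k+1}. \tag{11}$$
In the exceptional first step, $W_1\ge M_1/2$. By (4), we may choose $M_1$, after $M$, so large that
$$B_1\ge M(\delta g_1/24)^{-r}. \tag{12}$$

The model run agrees with the true run for $F=T+\nabla\Psi$ as long as the following points lie in $\Omega$:

- the points $x_1-\ell u$ with $\ell_1\le\ell\le g_1$;
- the points $x_k-\ell u_k$ with $k\ge2$ and $0\le\ell\le g_k$.

Indeed, monotonicity then rejects every trial length above $g_k$ for both mappings.

In all runs below, $h=0$, $|s|\le3Q$, and the other coordinates are $O(1)$. Since $T^s=O(\gamma/Q)$ near $x_1$, we can take $A_1=O(1)$. Only the inequality $u^T(x_1-x)\ge A_0$ remains to be checked. The projection changes $v$ by $O(\gamma\alpha_k)$, so
$$u^T(x_k-x_{k+1})\ge\alpha_k\big(\ell_k-O(\gamma+\|u_k-u\|)\big).$$
For $k=1$, the right side is $\gtrsim\nu^3$. Take $A_0$ to be a small multiple of $\nu^3$. Then
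$$\text{the two runs agree as long as }\textstyle\sum\alpha_k=O(1)\text{ and }\|u_k-u\|=O(1/M). \tag{13}$$

The next lemma shows that a long direction stays long.

**Lemma 5.** *Let $k\ge2$ and $0<\Gamma\le\min\{g_k,1\}$. Suppose that $f_k\le2$, $\|y_k\|\gtrsim\alpha_k$ and $D_k\ge M\Gamma^{-r}$. In Case A, suppose also that $t\le\Gamma^5/M$. Then*
$$B_k\ge M(\delta\Gamma/24)^{-r}.$$

*Proof.* We have $\|y_k\|\gtrsim\Gamma^2$ and $D_k/z_k\ge\frac14(M\Gamma^{-r})^{1-p'}$. Hence
$$W_k\gtrsim M^{1-p'}\Gamma^{2-r(1-p')}.$$
Since $r(1-p')\ge5$, it follows that $W_kg_k\gtrsim M^{1/2}$. For large $M$, (4) gives
$$B_k\ge\tfrac34\eta W_k^2g_k-3W_k\gtrsim W_k^2g_k\gtrsim M^{2-2p'}\Gamma^{-r}.$$
The conclusion follows because $2-2p'>1$. □

In Case A, the choice $\Gamma=\delta\gamma/2$ gives a convenient form:
$$\begin{gathered}g_k\ge\delta\gamma/2,\quad f_k\le2,\quad\|y_k\|\gtrsim\alpha_k,\quad D_k\ge4/t\\ \Longrightarrow\quad B_k>0,\quad D_{k+1}\ge4/t,\quad\|u_{k+1}-u_k\|=O(\gamma^5).\end{gathered} \tag{14}$$

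**Lemma 6.** *Take $b^*=-\infty$ in either example, and let $k_0$ be the first index with $g_k\le4\gamma$. For finite $k\le k_0$,*
$$\sum_{j=1}^{k-1}\alpha_j=O(\nu),\qquad\|x_k-x_1\|=O(\nu),\qquad\|u_k-u\|=O(1/M). \tag{15}$$
*In Case B, $k_0=\infty$. In Case A, $k_0$ is finite, $3\gamma\le g_{k_0}\le4\gamma$ and $D_{k_0}\ge4/t$. Moreover, setting $b^*=b_{k_0}$ does not change the run up to $(x_{k_0},d_{k_0})$.*

*Proof.* We argue by induction for as long as $\|x_k-x_1\|+\|u_k-u\|\le\sqrt\nu$. We also maintain $g_k\le g_1$ and $D_k\ge Mg_k^{-r}$.

In Example 2, we have $\zeta_k=(1,0)$ and $u_k^\zeta=0$ throughout, because $T^\zeta$ vanishes at all points used.

In both examples, $\bar F_k^a$ and $\bar F_k^b$ equal $1+O(\sqrt\nu)$. The slope of $T^a$ is $\lambda$, and that of $T^b$ is at most $\lambda/2$. The other components of $y_k$ are $O(\gamma\alpha_k)$. It follows that
$$-y_k^Tu_k\ge\lambda\alpha_k/4.$$

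Apply Lemma 5 with $\Gamma=g_k$, or use (12) if $k=1$. Together with (11), this gives
$$D_{k+1}\ge Mg_{k+1}^{-r},\qquad\|u_{k+1}-u_k\|=O(g_k^5/M).$$
Since $\alpha_k\asymp g_k^2$, we obtain
$$\tfrac34g_k\le g_{k+1}\le g_k-\lambda\alpha_k/8.$$
Summation proves (15) and closes the induction. These inequalities also give the claims about $k_0$ and $g_{k_0}$.

In Case A, $g_{k_0-1}\le6\gamma$. Hence $D_{k_0}\ge M(\delta\gamma/4)^{-5}\ge4/t$.

Finally, $b_k$ decreases and $u_k^b<0$. Every point used so far therefore has $b\ge b_{k_0}$. At these points, the new threshold does not alter $T$. □

From now on, we fix $b^*=b_{k_0}$ in Case A.

**Lemma 7.** *In Example 1 and Case A, there is a constant $\kappa>0$ such that $f_k\ge1/2$ for $k\le k_0+\kappa\gamma^{-2}$. The model run and the true run agree over this range.*

*Proof.* Let $k\ge k_0$, and suppose inductively that $\gamma\le g_k\le5\gamma$, $\|x_k-x_{k_0}\|\le1$ and $D_k\ge4/t$. Then $1/2\le f_k\le2$ and $\alpha_k=O(\gamma^2)$.

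The coordinate $b_k$ continues to decrease, so $y_k=-\lambda\alpha_k\bar F_k$. Thus (11) and (14) apply, and
$$(1-\lambda\alpha_k)g_k\le g_{k+1}\le g_k+O(\gamma^5).$$
The induction continues for $\kappa\gamma^{-2}$ steps if $\kappa$ is small. Agreement of the runs follows from (13). □

For Example 2, put $\tau_k=\sum_{j=k_0}^{k-1}\alpha_j$. Let $k_1$ be the first index with $\tau_k\ge(4/\lambda)\log(1/\gamma)$.

**Lemma 8.** *In Example 2, with either constraint set, the following hold for $k_0\le k\le k_1$.*

*(a) $u_k=u_{k_0}+o(\gamma^2)$, $D_k\ge4/t$, $(v_k,s_k/Q)=(0,1)+o(1)$, and $|\|\zeta_k\|-1|\le\delta$.*

*(b) $e^{-2\lambda\tau_k}F^a_{k_0}\le F_k^a\le4\lambda\gamma+2e^{-\lambda\tau_k/2}$ and $0\le F_k^b\le e^{-2\lambda\tau_k}$.*

*(c) $\gamma/2\le g_k\le F_k^a+2\gamma$ and $\omega/2\le f_k\le2$.*

*Once $\tau_k\ge4/\delta$, the term $\psi$ vanishes at $x_k$ and $\bar x_k$. The model run and the true run agree up to $k_1$.*

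*Proof.* We use induction. First,
$$F_{k+1}^a=(1-\lambda\alpha_k)F_k^a+\lambda^2\alpha_k\ell_ku_k^a. \tag{16}$$
Since $0\le\ell_ku_k^a\le F_k^a+2\gamma$, this gives both bounds on $F^a$.

Write $\phi_k=\phi(x_k)$. Since $u_k^b<0$, we have $\bar F_k^b\ge\phi_k/2$. Therefore $\phi_{k+1}\le(1-\delta\alpha_k/4)\phi_k$, and $\phi_k\le e^{-\delta\tau_k/4}$. Also $\psi\le\min\{1,2\phi\}$, so
$$F_k^b\le\tfrac12\big(\phi_k+\min\{1,2\phi_k\}\big)\le\phi_k^{1/4}\le e^{-2\lambda\tau_k}.$$
If $\tau_k\ge4/\delta$, then $\phi_k\le1/e$, and hence $b_k-b^*\le-1/\delta-4$. This forces $\psi=0$ at the iterate and at the trial point.

Before that time, $\|\bar F_k^\zeta\|\le4\omega$, so $\zeta$ moves by at most an absolute multiple of $\omega/\delta$. Afterwards,
$$\|\zeta_k-\alpha_k\bar F_k^\zeta\|^2-\|\zeta_k\|^2=-2\alpha_k\ell_k(u_k^\zeta)^TF_k^\zeta+\alpha_k^2\|\bar F_k^\zeta\|^2. \tag{17}$$
The absolute value of the right side is at most $10\omega\alpha_kg_k$. By (b) and (c), $\sum\alpha_kg_k\le6/\lambda$. The bound on $\|\zeta_k\|$ follows when $\omega$ is a sufficiently small multiple of $\delta^2$. Projection onto the unit disc preserves this bound.

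If $\tau_k<4/\delta$, then $F_k^a\ge1/2$ and $|y_k^a|\ge\lambda\alpha_k/4$. Otherwise, $\zeta$ turns through an angle comparable to $\omega\alpha_k$, and $\|y_k^\zeta\|\ge\omega^2\alpha_k/2$. Thus (14) applies at every step. The bounds on $f_k$ follow from the same two cases.

Since $\alpha_k\gtrsim\gamma^2$, there are $O(\gamma^{-2}\log(1/\gamma))$ steps. This proves the estimate for $u_k$. The pair $(v,s)$ moves by $O(\gamma\alpha_k)$ per step, which completes (a).

Finally, $u_{k_0}^\zeta=0$, and so
$$g_k=u_{k_0}^aF_k^a+u_{k_0}^bF_k^b+\gamma u_{k_0}^v+o(\gamma).$$
At $k_0$, the sum of the first two terms is positive because $g_{k_0}\ge3\gamma$. By (b), it remains nonnegative. Since $u_{k_0}^v=1/\sqrt3+O(1/M)$, we obtain (c).

Agreement of the runs follows from (13) until $F_k^a\le1/2$, which occurs with $\tau_k=O(1)$. Whenever $F_k^a\le 1/2$, we have $a_1-a_k\ge16/\delta$. On the other hand, $b$ cannot fall below $b^*-2/\delta-4$: its steps have length at most $2$, and $\bar F_k^b=0$ when $b_k\le b^*-2/\delta-2$. The inequality $u^T(x_1-x)\ge A_0$ therefore holds at all the required points. □

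The last argument also applies in the next lemma, where $F_k^a\le1/2$ throughout. It further shows that $\Omega$ contains the point $x^*$ with $b=b^*-2/\delta$ and all other coordinates zero. This point solves (1) for both $T$ and $F$.

**Lemma 9.** *In Example 2, the inequality $f_k\ge\omega/2$ continues to hold after $k_1$ for at least $\kappa\gamma^{-3}$ steps if $S=\mathbb R^7$, and for at least $\kappa Q^2\gamma^{-4}$ steps if $S=S_0$. Here $\kappa>0$ is independent of $\gamma$ and $Q$.*

*Proof.* In both cases, we shall maintain
$$\delta\gamma/2\le g_k\le2\gamma,\quad |\|\zeta_k\|-1|\le2\delta,\quad u_k^\zeta=O(\gamma),\quad |v_k|\le1,\quad Q/2\le s_k\le2Q. \tag{18}$$
We first record the consequences of these bounds.

The coordinate $b_k$ is nonincreasing, so $\psi=0$ and $F_k^b\le\gamma^2$. Relations (4) and (16) preserve $u_k^a\ge0$ and $0\le F_k^a\le5\lambda\gamma$. Thus all components of $F_k$ and $\bar F_k$, except the $\zeta$ components, are $O(\gamma)$. If $\varphi_k$ is the clockwise angle from $\zeta_k$ to $\zeta_{k+1}$, then
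$$f_k\asymp\omega,\qquad\alpha_k\asymp g_k^2/\omega^2,\qquad\varphi_k\asymp\omega\alpha_k,\qquad\|y_k\|\asymp\omega^2\alpha_k. \tag{19}$$
The constants in (19) are independent of $\delta$ and $\omega$. In particular, (14) applies at every step.

*The case $S=\mathbb R^7$.* In one step, $u_k$ changes by $O(\gamma^5)$ and $(v,s)$ by $O(\gamma^3)$. By (17), $\|\zeta\|^2$ changes by $O(\gamma^4)$. For $\kappa\gamma^{-3}$ steps, we therefore have $u_k=u_{k_0}+O(\gamma^2)$, and $(v,s)$ stays within $\delta$ of $(0,1)$. Hence $\gamma/2\le g_k\le2\gamma$, and (18) is maintained.

*The case $S=S_0$.* Here $v_k=0$ and $u_k^s=0$ at every iterate. The coordinate $s$ decreases by
$$\alpha_k\gamma\ell_ku_k^v/Q=O(\gamma^4/Q)$$
per step. Thus $1-\delta/2\le s_k/Q\le1$ for $\kappa Q^2\gamma^{-4}$ steps. It remains to control the direction over this period.

Put $\hat u_k=u_k/u_k^v$ and $w_k=1/(D_{k+1}u_{k+1}^v)$. By (4),
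$$\hat u_{k+1}=(1-w_kF_{k+1}^v)\hat u_k+w_kF_{k+1}. \tag{20}$$
This is a convex combination of $\hat u_k$ and $F_{k+1}/F_{k+1}^v$. Hence $|\hat u_k^a|,|\hat u_k^b|\le2$, and $1/4\le u_k^v\le1$. Define
$$m_k=\omega\|\hat u_k^\zeta\|/\gamma,\qquad X_k=(\hat u_k^\zeta)^TF_k^\zeta/\gamma.$$
Then
$$|X_k|\le m_k,\qquad g_k=\gamma u_k^v(1+X_k+E_k),\qquad|E_k|\le\delta. \tag{21}$$

We prove by induction that $m_k\le1-4\delta$ and $\|\zeta_k\|\ge1-\delta$. Together with (21), these inequalities imply (18). They hold at $k_1$, where $m_{k_1}=o(1)$.

Since $\bar F_k^Tu_k\ge(1-\delta)g_k$ and $\theta\ge1$, the right side of (17) is at least
$$\alpha_k\ell_k\gamma u_k^v\big[(1-\delta)(1+X_k-\delta)-2X_k-o(1)\big]\ge0.$$
Thus $\|\zeta_k\|$ does not decrease.

Next, $z_k=tD_k$, so $W_k=\|y_k\|/t$ and $W_kg_k\to\infty$ as $\gamma\to0$. Relation (4) gives $D_{k+1}\asymp\|y_k\|^2g_k/t^2$. By (19) and (21),
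$$C_0^{-1}\le\frac{w_k}{\omega t^2\gamma^{-7}\,\varphi_k(1+X_k+E_k)^{-7}}\le C_0, \tag{22}$$
where $C_0$ depends only on the parameters of the algorithm. Also, $w_k=O(\gamma^5)$, and (20) gives
$$\|\hat u_{k+1}^\zeta\|^2-\|\hat u_k^\zeta\|^2=2\gamma w_k(X_k+o(1)). \tag{23}$$

Divide the steps into consecutive blocks, ending each block when its total angle first reaches $2\pi$. A block has $O(\gamma^{-2})$ steps. Within it, $\hat u^\zeta$ changes by $O(\gamma^3)$, and $m_k$ changes by $o(1)$.

Consider a complete block that starts with $m_k\ge1-5\delta$. We estimate the sum of $w_k(X_k+o(1))$ over this block in units of $\omega t^2\gamma^{-7}$.

- By (22), the steps with $X_k\ge-1/2$ contribute at most an absolute multiple of $C_0$.
- All other steps contribute negatively.
- The steps at which $F_k^\zeta$ makes an angle at most $\sqrt\delta$ with $-\hat u_k^\zeta$ have total turning angle at least $\sqrt\delta$. At these steps, $X_k\le-1+7\delta$. They contribute at most $-\sqrt\delta\,(8\delta)^{-7}/(4C_0)$.

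For small $\delta$, the sum is negative. By (23), such a block ends with a smaller value of $m_k$ than it started with. Consequently, $m_k\le1-5\delta+o(1)$ at the start of every block, and $m_k\le1-4\delta$ at every step. This closes the induction. □

**Theorem 2.** *Fix $\xi,\sigma>0$, $\rho\in(0,1)$, $\eta>1/4$ and $\theta\in[1,2]$, and let $p=1$. There are positive constants $L_0,\mu_0,\kappa_0$, depending only on these parameters, with the following property. For all $R,t>0$ and $0<\varepsilon\le\kappa_0R$, each statement below holds for some problem satisfying Assumption 1 with $L=L_0$.*

*(i) $n=7$ and $N(\varepsilon)\ge\kappa_0(R/\varepsilon)^2(1+\varepsilon/t)^{4/5}$.*

*(ii) $S=\mathbb R^7$ and $N(\varepsilon)\ge\kappa_0(R/t)^{3/5}$.*

*(iii) $S=\mathbb R^3$, $F$ is the gradient of a $\mu_0$-strongly convex function, and $N(\varepsilon)\ge\kappa_0(R/t)^{2/5}$.*

*Proof.* Fix $\delta,\omega,\nu,M$ as above. For every sufficiently small $t$, the relation in Case A determines an admissible $\gamma$, proportional to $t^{1/5}$. The Lipschitz constant of $F=T+\nabla\Psi$ is bounded independently of $\gamma$ and $Q$.

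In Example 2, $\|x_0-x^*\|\le C_1Q$ for a constant $C_1$. Lemmas 6, 8 and 9 show that $N(\omega/4)\gtrsim Q^2t^{-4/5}$ when $S=S_0$, and $N(\omega/4)\gtrsim t^{-3/5}$ when $S=\mathbb R^7$.

In Example 1, $F$ is the gradient of a $\lambda/2$-strongly convex function. Its zero lies within the constant distance $2f_0/\lambda$ of $x_0$. Lemma 7 gives $N(\omega/4)\gtrsim t^{-2/5}$.

Scaling by (10), with $\varrho$ proportional to $R$, proves (ii) and (iii) when $t/R$ is small. Otherwise, these statements only require $N(\varepsilon)\ge1$.

For (i), take $\varrho=4\varepsilon/\omega$ and $Q=R/(C_1\varrho)$. We have $Q\ge1$ if $\kappa_0$ is small. This proves (i) when $t/\varepsilon$ is below a fixed constant.

For larger $t/\varepsilon$, use the classical rotation $F(x)=(2\varepsilon/R)Jx$ in a plane, extended by zero to $\mathbb R^7$. Start in that plane with $\|x_0\|=R$, and take $x^*=0$. Then (6) is an equality whose last term vanishes. Lemma 1 gives
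$$R_{k+1}^2\ge(1-4\varepsilon^2/R^2)R_k^2.$$
Hence $N(\varepsilon)\ge3R^2/(16\varepsilon^2)$, which suffices in this range. □

For $\theta=2$, the last example has constant $R_k$ and constant nonzero residual norm. Thus the restriction $\theta<2$ in Theorem 1(i)–(ii) is necessary. The same restriction is needed in Theorem 2 of [1].

The iteration counts reported in [1] barely increase with the dimension. This does not hold for all problems with a fixed condition number.

**Corollary 1.** *Fix $t,\varepsilon>0$ and the parameters of Theorem 2. For every large multiple $n$ of three, there is a block separable problem with constants $L_0,\mu_0$ and $\|x_0-x^*\|_\infty\le1$ for which $N(\varepsilon)\gtrsim n^{1/5}$. No problem with these constants and this initial bound needs more than $O(n^{1/5})$ iterations.*

*Proof.* Let $j=n/3$. Take $j$ identical copies of the problem in Theorem 2(iii), constructed for $R=1$, tolerance $\varepsilon/\sqrt j$ and safeguard parameter $t/\sqrt j$. On the diagonal subspace, this is the scaling (10) with $\varrho=\sqrt j$. The upper bound is Theorem 1(iii) with $R=\sqrt n$. □

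## 4. An Improvement of the Safeguard

In this section, we vary the exponent $p$ in (3) and identify the weakest power that guarantees convergence.

**Theorem 3.** *Fix $\xi,\sigma>0$, $\rho\in(0,1)$, $\eta>1/4$ and $\theta\in[1,2)$.*

*(i) If $t>0$ and $p\ge1/2$, then, under Assumption 1, Algorithm 1 either stops at a solution or converges to one.*

*(ii) If $0\le p<1/2$, or if $t=0$, there is a smooth strongly convex function on $\mathbb R^3$ with Lipschitz gradient $F$, and a starting point, for which Algorithm 1 with $S=\mathbb R^3$ converges to a point where $F\ne0$.*

*Proof.* (i) A maximum dominates each weighted geometric mean of its entries. Thus
$$z_k\ge(tD_k^p)^{1/(2p)}(f_k^2)^{1-1/(2p)},\qquad\text{so}\qquad H_k\le(f_k^{2-p}/t)^{1/p}.$$
While $\varepsilon<f_k\le LR$, the numbers $H_k$ are bounded. By (7) and (9), $N(\varepsilon)$ is finite for every $\varepsilon>0$. If the method does not stop, some cluster point is therefore a solution. The distance to that point is nonincreasing by (6), so the whole sequence converges to it.

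(ii) If $t=0$, we may take $p=0$. Use Example 1 in Case B, with $b^*=-\infty$. The mapping $F=T+\nabla\Psi$ has the required form. By Lemma 6 and (13), the true run agrees with the model run forever, and $\sum\alpha_k<\infty$. The iterates therefore converge, while $f_k=\sqrt2+O(\nu)$ for all $k\ge2$. The scaling (10) extends the example from small $t$ to every $t>0$. □

For $t=0$, formula (2) is the descent PRP parameter of [6]. Its sufficient descent property alone therefore does not ensure convergence of this projection method, even for strongly convex functions.

The dependence on $\varepsilon/t$ in Theorem 1 arises because the two entries of (3) scale differently. It can be removed by taking
$$z_k=\max\{t\|F_k\|\|d_k\|,\ \|F_k\|^2\}$$
with a fixed $t>0$. Then $H_k\le1/t$. Under Assumption 1 and for $\theta<2$, (7) and (9) give $N(\varepsilon)=O(R^2/\varepsilon^2)$, with a constant independent of the scale of the problem. The rotation example does not depend on the choice of $z_k$, so no safeguard in (2) improves this order.

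## 5. Conclusions

For $\theta\in[1,2)$, sufficiently large $L$ and sufficiently small $\varepsilon/R$, the worst-case iteration count of the safeguarded PRP projection method has exact order $(R/\varepsilon)^2(1+\varepsilon/t)^{4/5}$. At fixed small $\varepsilon/R$, the exponent is $3/5$ without constraints and $2/5$ under strong monotonicity with a small enough modulus. The power of $\|d_k\|$ in the safeguard can be reduced from $1$ to $1/2$, and no further.

We have not determined the smallest Lipschitz constant for which the examples exist, or the exact joint dependence on $R,\varepsilon,t$ in the unconstrained case.
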